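# REPEATED OBSERVATIONS AND THE BREAKDOWN OF THE BOOTSTRAP IN ROBUST REGRESSION

Claude

*Autonomous unpublished manuscript*

The breakdown point of bootstrap quantiles is usually computed from the binomial number of outliers in a resample. We show that this calculation fails in regression, because a high-breakdown estimate can fit the most often repeated observations exactly. We give the formula that replaces it for S-, MM- and least trimmed squares estimates, assuming general position and a natural rule for choosing among exact fits. Let the estimate be tuned for maximal breakdown and let $p/n\to\kappa\in(0,1)$. Against arbitrary outliers, the breakdown point of the bootstrap quantiles of a slope decreases continuously to zero as $\kappa$ increases to $1-2/e$. Against outliers in the response, for almost every design, there is a jump: the quantiles keep the full breakdown point $(1-\kappa)/2$ when $\kappa<1-2/e$, and a bounded number of outliers breaks them when $\kappa>1-2/e$. We also optimize this threshold over exchangeable weights with unit variance. The best value is $3/8$ when the skewness of the weights is at most 1, and it is 1 when a skewness above $3/2$ is allowed.

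*AMS subject classifications.* 62F35, 62F40, 62G09, 62J05.

*Key words and phrases.* Regression, breakdown point, bootstrap quantiles, exact fit, list decoding.

**1. Introduction.** Confidence intervals based on a robust regression estimate can be obtained by recomputing the estimate on bootstrap samples [Efron (1979)]. Their resistance to outliers is measured by the breakdown point of the bootstrap quantiles, introduced by Singh (1998). For an estimate with breakdown point $\varepsilon^*$, his formula for the upper $t$th quantile is

$$\varepsilon_C=\inf\{\delta: P[\mathrm{Binomial}(n,\delta)\ge \lceil n\varepsilon^*\rceil]\ge t\},\tag{1.1}$$

which differs from $\varepsilon^*$ by $O(n^{-1/2})$. The premise is that a resample with fewer than $n\varepsilon^*$ outliers is harmless, and this is correct for the usual location estimates. Salibian-Barrera and Zamar (2002, Section 6) applied (1.1) to MM-regression with $p$ coefficients, with $p/n$ as large as $1/2$, as the benchmark for their fast bootstrap. Formulas of the same type for subsampling and block resampling were given by Camponovo, Scaillet and Trojani (2012, 2016).

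In regression, however, $\varepsilon^*$ is computed for samples in general position, whereas a bootstrap sample repeats observations. We ask how many outliers the bootstrap resists once the repetitions are taken into account. We consider samples in general position and the estimates of Section 2, which choose the heaviest of several exact fits and break the remaining ties at random. When the estimate is tuned for maximal breakdown and $p/n\to\kappa\in(0,1)$, formula (1.1) predicts $(1-\kappa)/2$. For the quantiles of a slope we find the following.

- *Arbitrary outliers.* The prediction is too large for every $\kappa$. At $\kappa=0.1$ the breakdown point tends to 0.275 instead of 0.45, and it tends to zero from $\kappa=1-2/e\approx0.264$ onward.
- *Outliers in the response.* For almost every design, the prediction is right when $\kappa<1-2/e$. When $\kappa>1-2/e$ and $n$ is large, one outlier breaks a 95% percentile interval.
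- *No outliers.* When $\kappa>1-2/e$, with standard normal covariates and normal errors, the bootstrap distribution of a slope converges to a Cauchy law without any rescaling. The intervals do not shrink as $n$ grows.
- *Other weights.* Among nonnegative exchangeable weights whose limit law has the same first three moments as for Efron's bootstrap, the largest possible threshold is $3/8$. Suitable weights with the same variance and a skewness above $3/2$ avoid the collapse for all $\kappa<1$.

The constant $1-2/e$ has a simple explanation. About $n/e$ of the $n$ draws repeat an earlier draw. A hyperplane through $p$ observations that include all the repeated ones therefore contains about $p+n/e$ points of the resample. An estimate with maximal breakdown point accepts any hyperplane that contains about $(n+p)/2$ points. These two numbers agree when $p/n=1-2/e$.

It is less obvious that nothing is lost below the threshold when only the responses are contaminated. The estimate chooses among exponentially many hyperplanes after seeing the multiplicities, and the outliers may be arranged to create as many good candidates as possible. We reduce this worst case to a problem about exact fits. For almost every design, only subexponentially many hyperplanes can contain substantially more than $p$ observations. With high probability, none of these gains much weight from resampling.

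Some ingredients are known. The exact fit property is discussed by Rousseeuw and Leroy (1987), and the effect on the breakdown point of mass concentrated on a hyperplane by Davies and Gather (2005). El Karoui and Purdom (2018) found that the pairs bootstrap for convex losses is very conservative when $p/n$ is not small. Their results concern variance and coverage, not breakdown. Our count of hyperplanes is a weak form of the list-decoding property of generic codes [Shangguan and Tamo (2020) and Brakensiek, Gopi and Makam (2023)].

Section 2 defines the estimates and the resampling schemes. Section 3 gives finite-sample results, which Section 4 applies to two examples. Section 5 derives the limits and Section 6 finds the optimal weights. Section 7 discusses what is left open. All theorems are proved in the Appendix.

**2. Definitions and notation.** The sample $Z$ consists of pairs $(y_i,x_i)$, $1\le i\le n$, with $x_i=(1,z_i')'\in\mathbb R^p$ and $2\le p<n$. Let $X$ be the design matrix, $X_S$ its rows with index in $S$, and $r_i(\beta)=y_i-x_i'\beta$. We fix a slope $\beta_j$, $2\le j\le p$, and write $\mathbf e_j$ for the $j$th unit vector. An *elemental fit* is a vector $X_S^{-1}y_S$, where $|S|=p$ and $X_S$ is invertible.

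DEFINITION 1 (General position). The sample is in general position if any $p$ of the vectors $x_1,\dots,x_n,\mathbf e_j$ are linearly independent and no $\beta$ has more than $p$ zero residuals.

Almost every sample has this property. We assume it throughout for the original sample, but not for its contaminated versions.

A resample is an exchangeable vector $W=(W_1,\dots,W_n)$ of nonnegative weights with sum $n$, independent of the data. Efron's bootstrap corresponds to multinomial weights. Put

$$W(S)=\sum_{i\in S}W_i,\qquad V_k=W_1+\dots+W_k,\qquad T_k=\max_{|S|=k}W(S).$$

Fix a noninteger $h$ with $\max(p,n/2)<h<n$ such that $P[W(S)=h]=0$ for all $S$. The last condition is automatic for Efron's weights. Define the residual quantile

$$Q(\beta)=\min\{R\ge0: W(\{i:|r_i(\beta)|\le R\})>h\}.$$

We assume that the recalculated estimate $\hat\beta^*$ satisfies two conditions.

E1. $Q(\hat\beta^*)\le C\min_\beta Q(\beta)$, where $C<\infty$ may depend on $W$ but not on the data.

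E2. If $\min_\beta Q(\beta)=0$, then $\hat\beta^*$ is drawn uniformly from those elemental fits that maximize the total weight of the observations with zero residual.

With Efron's weights, E1 holds with $C=1$ for least quantile of squares and with $C=\sqrt n$ for least trimmed squares, both with coverage $\lceil h\rceil$.

For S- and MM-estimates [Rousseeuw and Yohai (1984) and Yohai (1987)], let $\rho_1\le\rho_0$ be even, continuous, nondecreasing on $[0,\infty)$, zero at 0 and equal to 1 outside a bounded interval. The S-scale $\hat\sigma^*$ is the infimum of the $\sigma>0$ such that

$$\sum_{i=1}^nW_i\,\rho_0(r_i(\beta)/\sigma)\le nb\tag{2.1}$$

for some $\beta$, and the S-estimate is a $\beta$ that attains it. An MM-estimate makes $\sum W_i\rho_1(r_i(\beta)/\hat\sigma^*)$ no larger than the S-estimate does. Both satisfy E1 with $h=n(1-b)$, by Lemma 1 in the Appendix. For even $n$, we read the usual choice $b=1/2$ as a value slightly below $1/2$.

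Condition E2 says what to do when the scale is zero. It is the natural limit of the MM step, whose objective tends, as $\sigma\downarrow0$, to the weight of the observations with nonzero residual.

Let $P^*$ denote probability given the data. The *breakdown probability* is

$$\pi_m=\lim_{K\to\infty}\ \sup_{Z'}P^*[\hat\beta_j^*>K],$$

where $Z'$ ranges over the samples that differ from $Z$ in at most $m$ observations. Fix $0<t<1/2$. The upper $t$th quantile of $\hat\beta^*_j$ is unbounded over these samples if $\pi_m>t$ and bounded if $\pi_m<t$. Its breakdown point $\varepsilon_t$ is the least $m/n$ for which it is unbounded. We write $\pi^y_m$ and $\varepsilon^y_t$ when only responses may be replaced. Lower quantiles are treated by reversing signs.

**3. Breakdown probabilities in finite samples.** The first theorem replaces the binomial probability in (1.1).

THEOREM 1 (Arbitrary outliers). *Let $Z$ be in general position and assume* E1 *and* E2. *Let $1\le m\le n-p$, and let $U_k$ be the sum of the $k$ largest of $W_{m+1},\dots,W_n$. Then*

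$$\pi_m\ge P\big[V_m>n-h\ \text{ or }\ V_m+U_{p-1}>\max(h,U_p)\big]\tag{3.1}$$

*and*

$$\pi_m\le P\big[V_m>n-h\ \text{ or }\ V_m+U_{p-1}\ge\max(h,U_p)\big].\tag{3.2}$$

REMARK 1. The two events differ only when $V_m+U_{p-1}=U_p>h$, that is, when E2 has to break a tie. Taking $W_i\equiv1$ shows that $n\varepsilon^*$ is the least integer above $\min(n-h,\,h-p+1)$. Thus (1.1) amounts to replacing $U_k$ by $k$. For Efron's weights $U_k=O_P(k\log n)$, so the distinction is asymptotically negligible when $p$ is fixed.

The lower bound is obtained by putting all the outliers at one point. A hyperplane through that point is still free to pass through any $p-1$ other observations. This construction is not available when the design is fixed. For $d\in\mathbb R^n$ and $\alpha\in\mathbb R^p$ let

$$A_d(\alpha)=\{i:x_i'\alpha=d_i\}.$$

DEFINITION 2 (Generic design). The design is generic if, for every $d$ and all affinely independent $\alpha_0,\dots,\alpha_r$,

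$$\sum_{l=0}^r|A_d(\alpha_l)|\le n+rp.\tag{3.3}$$

By Lemma 2 in the Appendix, this holds for Lebesgue almost every $(z_1,\dots,z_n)$.

THEOREM 2 (Outliers in the response). *Under the assumptions of Theorem* 1,

$$\pi_m^y\ge\frac12\left\{1-\binom{n-m}{p}\Big/\binom np\right\}P[T_p>h].\tag{3.4}$$

*If the design is also generic, then for every integer $1\le s\le n-p$,*

$$\pi^y_m\le P[T_{p+s}>h]+P[V_m>n-h]+E\min\Big\{1,\ (es)^{n/s}P[V_{m+p-1}>h\mid\mathcal W]\Big\},\tag{3.5}$$

*where $\mathcal W$ is the unordered list of the weights.*

REMARK 2. In (3.1) the weight of the outliers is added to the largest weights of the other observations. In (3.5) the two effects appear in separate terms, and the first term does not involve $m$. This is the source of the jump found in Section 5.

**4. Examples.** Both examples use Efron's weights. Let $D$ be the number of distinct observations in the resample. If $D\ge p$, then $T_p\le n+p-D$, with equality unless more than $p$ observations are repeated. It follows that, for integers $k<2p<n$,

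$$T_p\le k\iff D\ge n+p-k,\qquad T_p\le 2p\iff D\ge n-p\ \text{ or }\ \max_iW_i\le2.$$

Here $P[D=k]=n!\,S(n,k)/\{(n-k)!\,n^n\}$, where $S(n,k)$ is a Stirling number of the second kind. The probability that exactly $k$ observations are drawn twice and none more often is $(n!)^2/\{(k!)^2(n-2k)!\,2^kn^n\}$. The figures below come from these formulas.

4.1. *Twenty observations and six coefficients.* These are the dimensions of the verbal test score data in Salibian-Barrera and Zamar (2002, Section 4.2). They found long intervals and heavy tails for the classical bootstrap and attributed them to the outliers. However,

$$P[T_6\ge11]=P[D\le15]=0.975.$$

Hence, for any sample of this size in general position, the S-scale with $b=1/2$ is zero in at least 97.5% of the resamples, whether or not there are outliers. With the maximal breakdown tuning $h=12.5$, the proportion is $P[T_6\ge13]=0.65$. We have not repeated their computations, and an approximate minimization may miss some of these exact fits.

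4.2. *Twenty observations and five coefficients.* Take $10<h<11$, so that $\varepsilon^*=7/20$. Table 3 of the same paper gives $\varepsilon_C=0.114$, 0.154 and 0.177 for $t=0.005$, 0.025 and 0.05. Here $P[T_5\ge11]>0.81$, and (3.4) gives $\pi^y_1>0.10$. Under E2, a single wrong response breaks all three quantiles.

**5. Asymptotic breakdown points.** We now consider sequences of problems that satisfy the following conditions.

A1. $p/n\to\kappa$ and $h/n\to\theta$, where $0<\kappa<\theta<1$.

A2. The empirical distribution of $W_1,\dots,W_n$ converges weakly, in probability, to a law $F$ with mean 1.

By Remark 1, $\varepsilon^*\to\min(1-\theta,\theta-\kappa)$, and the maximal breakdown tuning is $\theta=(1+\kappa)/2$. For $\xi\sim F$ and $0<u\le1$ put

$$g(c)=E(\xi-c)_+,\qquad G(u)=\min_{c\ge0}\{cu+g(c)\}=\int_{1-u}^1F^{-1}(v)\,dv.$$

The function $G$ is concave. It gives the share of the total weight carried by the heaviest fraction $u$ of the observations.

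THEOREM 3 (Limit for arbitrary outliers). *Assume general position,* E1, E2, A1 *and* A2. *For every $0<t<1/2$,*

$$\varepsilon_t\to\min\left\{1-\theta,\ \sup_{c>0}\frac{(\theta-c\kappa-g(c))_+}{1-g(c)}\right\}.\tag{5.1}$$

Our main result is the following dichotomy.

THEOREM 4 (Limit for outliers in the response). *Assume the conditions of Theorem* 3 *and let $0<t<1/2$.*

1. *If $G(\kappa)<\theta$ and the designs are generic, then*
$$\min(1-\theta,\theta-\kappa)\le\liminf\varepsilon^y_t\le\limsup\varepsilon^y_t\le\theta-\kappa.$$
*In particular, $\varepsilon^y_t-\varepsilon^*\to0$ when $\theta\le(1+\kappa)/2$.*
2. *If $G(\kappa)>\theta$ and $m$ is a fixed integer with $(1-\kappa)^m<1-2t$, then $\varepsilon_t^y\le m/n$ for all large $n$.*

For Efron's bootstrap, $F$ is the Poisson law with mean 1. Then $G(u)=2u+3/e-1$ on $[1-5/(2e),\,1-2/e]$ and $G(u)=u+1/e$ on $[1-2/e,\,1-1/e]$. The two cases of Theorem 4 are therefore separated by

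$$\kappa=1-2/e\approx0.264\quad\text{for }\theta=(1+\kappa)/2,\qquad \kappa=3/4-3/(2e)\approx0.198\quad\text{for }\theta=1/2.$$

Both values are far below $1-1/e$, where the resampled design loses rank. Above either threshold, one outlier suffices for all $t\le0.05$. Since $g$ is linear between integers, the supremum in (5.1) may be taken over integers. Table 1 compares the limits.

TABLE 1
*Limiting breakdown points of the quantiles of Efron's bootstrap, with $\theta=(1+\kappa)/2$*

| $\kappa$ | Formula (1.1) | Response outliers, generic design | Arbitrary outliers |
|---|---|---|---|
| 0.01 | 0.495 | 0.495 | 0.463 |
| 0.05 | 0.475 | 0.475 | 0.360 |
| 0.10 | 0.450 | 0.450 | 0.275 |
| 0.20 | 0.400 | 0.400 | 0.108 |
| 0.25 | 0.375 | 0.375 | 0.024 |
| 0.30 | 0.350 | 0 | 0 |

REMARK 3. No other rule for choosing among exact fits removes the jump for $\|\hat\beta^*\|$. Assume only E1, with Efron's weights and $\theta=(1+\kappa)/2$. Let $\kappa=1-2/e+\eta$ with $\eta>0$ small, and send a fraction $\epsilon$ of the responses to infinity, where $e\eta/2<\epsilon<1-\kappa$. By Lemma 3 in the Appendix, with probability tending to one we have $T_p>h$ and also $U_p<h$, the latter because $\kappa+(1-\epsilon)/e<\theta$. Then $\hat\beta^*$ is an exact fit that must pass through an outlier, so $\|\hat\beta^*\|\to\infty$. Below the threshold, the proof of (3.5) uses only E1 and bounds the whole vector $\hat\beta^*$.

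Above the threshold the bootstrap also fails on clean data.

THEOREM 5 (The bootstrap distribution without outliers). *Let $y_i=x_i'\beta_0+\sigma_0\epsilon_i$, where the vectors $(z_i',\epsilon_i)'$ are independent and standard normal in $\mathbb R^p$. Assume* E2, A1, A2 *and $G(\kappa)>\theta$. Then*

$$\sup_v\left|P^*\left[\frac{\hat\beta_j^*-\beta_{0j}}{\sigma_0}\le v\right]-\frac12-\frac{\arctan v}{\pi}\right|\xrightarrow{P}0.$$

The endpoints of the 95% percentile interval thus approach $\beta_{0j}\pm12.7\,\sigma_0$.

**6. The choice of the weights.** In this section $\theta=(1+\kappa)/2$. The condition $G(\kappa)<\theta$ then says that the $n-p$ lightest weights have a limiting average above $1/2$. Define the threshold

$$\kappa_c(F)=\inf\{\kappa\in(0,1]:G(\kappa)\ge(1+\kappa)/2\}.$$

For the Bayesian bootstrap [Rubin (1981)], $G(u)=u(1-\log u)$ and $\kappa_c\approx0.285$. Strictly positive weights therefore do not prevent the collapse. For half-sampling, with weights 0 and 2, $\kappa_c=1/3$.

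In fixed dimension, weights of unit variance reproduce the sampling variability without rescaling [Præstgaard and Wellner (1993)]. Unit skewness is the usual further requirement for second-order accuracy [Barbe and Bertail (1995)]. Let $\mathcal F_\gamma$ be the set of laws on $[0,\infty)$ with mean 1, variance 1 and third central moment at most $\gamma$.

THEOREM 6 (Optimal weights).

1. *Let $0\le\gamma<3/2$ and $\tau=\sqrt{3-2\gamma}$. Then*
$$\max_{F\in\mathcal F_\gamma}\kappa_c(F)=\kappa_\gamma:=\frac{2(2+\tau)}{(3+\tau)^2},$$
*and every $F\in\mathcal F_\gamma$ has $G(\kappa)>(1+\kappa)/2$ for $\kappa_\gamma<\kappa<1$. The maximum is attained by a law supported on $0$, $2-\gamma/(1+\tau)$ and $3+\tau$, whose third central moment is $\gamma$.*
2. *Let $\gamma>3/2$ and define $\delta\in(0,1/2)$ by $1/\delta-\delta=\gamma$. The law with mass $1/(1+\delta^2)$ at $1-\delta$ and the remaining mass at $1+1/\delta$ belongs to $\mathcal F_\gamma$ and has $\kappa_c=1$. For this law and every $\kappa\in(0,1)$, the limit* (5.1) *is at least*
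$$\frac{1-2\delta}{1-\delta}\cdot\frac{1-\kappa}{2}.$$

REMARK 4. As $\gamma$ goes from 0 to $3/2$, the best threshold rises only from $1/3$ to $4/9$, and then it jumps to 1. For $\gamma=1$ it is $3/8$, attained by the weights $0$, $3/2$ and $4$ with probabilities $5/12$, $8/15$ and $1/20$.

REMARK 5. An instance of part 2 is to give weight 4 to a random tenth of the observations and weight $2/3$ to the others. In the limit, for every $\kappa<1$, this keeps the whole breakdown point of the estimate against response outliers in generic designs, and at least half of it against arbitrary outliers. The two-point law of Mammen (1993), shifted to have mean 1, has the same form with $\delta\approx0.618$, which is too large.

**7. Some concluding remarks.** Salibian-Barrera and Zamar (2002) motivated their fast bootstrap in part by the excess of outliers in some resamples. Our results give a separate reason for not minimizing a high-breakdown criterion anew on each of Efron's resamples, and this reason applies to clean data too. The fast bootstrap involves no such minimization, and we make no claim about its breakdown point.

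Theorems 3, 4 and 6 concern boundedness. They do not say that intervals have the right coverage when $\kappa>0$, and the work of El Karoui and Purdom (2018) suggests that further corrections are needed for that.

We have not treated the boundary case $G(\kappa)=\theta$ in Theorem 4 or $\gamma=3/2$ in Theorem 6. The two bounds in part 1 of Theorem 4 differ when $\theta>(1+\kappa)/2$. We also do not know whether that part holds for every design in general position.

## APPENDIX

**Proofs.** We discard the null event on which some $W(S)$ equals $h$. Throughout, $O$ is a set of $m$ indices containing the replaced observations, $I$ is its complement, and $R_0=\max_i|y_i|$ is computed from the original sample.

LEMMA 1. *The S- and MM-estimates of Section* 2, *completed by* E2, *satisfy* E1 *with $h=n(1-b)$.*

PROOF. Let $q=\min Q=Q(\bar\beta)$. If $q=0$, the set of zero residuals of $\bar\beta$ is contained in that of an elemental fit, because the design has rank $p$. Hence E2 gives $Q(\hat\beta^*)=0$.

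Let $q>0$. Put $\Delta=\min\{W(S)-h:W(S)>h\}$ and choose $a>0$ with $\rho_0(a)\le\Delta/n$. Then

$$\sum_i W_i\rho_0(a\,r_i(\bar\beta)/q)\le(n-h-\Delta)+\Delta=nb,$$

so $\hat\sigma^*\le q/a$. Let both losses equal 1 outside $(-c_0,c_0)$. If $\sum W_i\rho_l(r_i(\beta)/\sigma)\le nb$ for $l=0$ or $l=1$, then the observations with $|r_i(\beta)|<c_0\sigma$ have weight at least $h$, and so $Q(\beta)\le c_0\sigma$. This shows that $\hat\sigma^*>0$. It also applies to both estimates with $\sigma=\hat\sigma^*$, which gives E1 with $C=c_0/a$. □

PROOF OF THEOREM 1. *Upper bound.* Compute $V_m$ and $U_k$ from the weights in $O$ and $I$, respectively. By exchangeability this does not change their joint law. Suppose that the event in (3.2) fails. Then $W(I)>h$, so $Q(0)\le R_0$.

If $V_m+U_{p-1}<h$, then by E1 the observations with $|r_i(\hat\beta^*)|\le CR_0$ have weight above $h$, so at least $p$ of them belong to $I$. Otherwise $h\le V_m+U_{p-1}<U_p$. Then E2 applies, and the observations with zero residual have weight at least $U_p>V_m+U_{p-1}$. Again at least $p$ of them belong to $I$.

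In both cases $\|\hat\beta^*\|\le K_Z(1+C)$, where $K_Z$ depends only on $Z$. Since $C$ does not depend on the contamination, (3.2) follows.

*Lower bound.* Replace the first $m$ observations by copies of $x_0=\mathbf e_1+\ell\mathbf e_j$, $y_0=\ell^2$, and let $\ell\to\infty$. Fix $W$ in the event in (3.1). By Fatou's lemma it is enough to show that $\hat\beta_j^*=\ell+O(1)$.

Suppose first that $V_m+U_{p-1}>\max(h,U_p)$. For $S\subset I$ with $|S|=p-1$, let $\beta_S$ fit the observations in $S$ exactly. Let $\nu_S$ satisfy $X_S\nu_S=0$ and have $j$th coordinate 1, which is possible by general position. For large $\ell$, the unique fit through $S$ and the outlier is

$$\beta_S+\nu_S\,\frac{\ell^2-x_0'\beta_S}{x_0'\nu_S},\tag{A.1}$$

and its $j$th coordinate is $\ell+O(1)$. Taking the heaviest $S$ shows that E2 applies and that $\hat\beta^*$ fits exactly a weight greater than $U_p$. Hence $\hat\beta^*$ passes through the outlier. Being elemental, it also passes through at least $p-1$ observations of $I$, so it has the form (A.1).

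In the remaining case $V_m>n-h$. Then $U_p\le W(I)<h$, and therefore $V_m+U_{p-1}\le h$. Every set of weight above $h$ thus contains an outlier and $p$ members of $I$. All residuals of $\ell\mathbf e_j$ are $O(\ell)$, so $Q(\hat\beta^*)=O(\ell)$ by E1. The $p$ members of $I$ give $\|\hat\beta^*\|=O(\ell)$, and the outlier gives $\ell^2-\hat\beta_1^*-\ell\hat\beta_j^*=O(\ell)$. Hence $\hat\beta^*_j=\ell+O(1)$. □

For generic Reed–Solomon codes, Brakensiek, Gopi and Makam (2023) prove (3.3) for any distinct codewords. We include a short proof of the weaker statement that we need, for real designs with an intercept. Confining the list to an affine subspace of small dimension is a standard device in list decoding [see Guruswami and Wang (2013)].

LEMMA 2. *Almost every design is generic. If the design is generic and any $p$ of its rows are linearly independent, then for every $d$ and every integer $s\ge1$ there are at most $(es)^{n/s}$ vectors $\alpha$ with $|A_d(\alpha)|\ge p+s$.*

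PROOF. Suppose that (3.3) fails. Subtracting $\alpha_0$ from each $\alpha_l$ and $X\alpha_0$ from $d$, we may take $\alpha_0=0$ and $\alpha_1,\dots,\alpha_r$ linearly independent. Put $J_i=\{l:i\in A_d(\alpha_l)\}$. Then

$$N:=\sum_i(|J_i|-1)_+\ge\sum_l|A_d(\alpha_l)|-n>rp.$$

There are finitely many patterns $(r,J_1,\dots,J_n)$, so we may fix one. Let $M$ be the set of all $(z_1,\dots,z_n,\alpha_1,\dots,\alpha_r)$, with linearly independent $\alpha_1,\dots,\alpha_r$, such that for each $i$ the value $x_i'\alpha_l$ is the same for all $l\in J_i$.

For nonempty $J_i$, this says that $x_i$ is orthogonal to $|J_i|-1$ linearly independent differences of the $\alpha_l$. At a point of $M$ these differences remain independent when their first coordinate is deleted. Otherwise their span would contain $\mathbf e_1$, whereas $x_i'\mathbf e_1=1$. The $N$ equations defining $M$ therefore have a Jacobian of full rank with respect to the $z_i$. So $M$ is empty or is a smooth manifold of dimension $n(p-1)+rp-N<n(p-1)$. Its projection on the space of designs has measure zero.

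For the second assertion, let $L$ be the set of vectors in question. Assume that it is nonempty and let $r$ be the dimension of its affine hull. By (3.3), $(r+1)(p+s)\le n+rp$, so $r<n/s$. For $\alpha\in L$, the vectors $x_i$, $i\in A_d(\alpha)$, span $\mathbb R^p$. Hence some $r$ of the equations $x_i'\alpha=d_i$ determine $\alpha$ within the affine hull. It follows that $|L|\le\binom nr\le(es)^{n/s}$. □

PROOF OF THEOREM 2. *Lower bound.* By general position and Cramer's rule, the $j$th row of $X_S^{-1}$ has no zero entry when $|S|=p$. We can therefore choose $d$ supported on $O$ such that $(X_S^{-1}d_S)_j\ne0$ for every $p$-set $S$ that meets $O$. Replace $y$ by $y+\lambda d$.

For $|S|=p+1$, the determinant of $(X_S,\,y_S+\lambda d_S)$ is affine in $\lambda$ and nonzero at $\lambda=0$. Thus the new sample is in general position for large $|\lambda|$. On the event $T_p>h$, the estimate is the fit to a set $S^*$ chosen uniformly among the heaviest $p$-sets. By exchangeability, conditionally on this event, $S^*$ is uniform over all $p$-sets. If $S^*$ meets $O$, then $\hat\beta^*_j\to+\infty$ either as $\lambda\to+\infty$ or as $\lambda\to-\infty$. One of the two signs accounts for at least half of the probability, which proves (3.4).

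*Upper bound.* Choose contaminated response vectors $y^{(k)}$, $k=1,2,\dots$, for which $P^*[\hat\beta_j^*>k]\ge\pi_m^y-1/k$. Pass to a subsequence along which $O$ is fixed and, for every $S$, the distance from $y_S^{(k)}$ to the column space of $X_S$ either stays bounded or tends to infinity. Call $S$ *tame* in the first case.

We first replace the sequence by a single vector. The set

$$\mathcal B=\{a\in\mathbb R^n:\ a'y^{(k)}\text{ is bounded in }k\}$$

is a linear subspace. If $y_i^{(k)}$ is unbounded, then $d\mapsto d_i$ is a nonzero linear function on $\mathcal B^\perp$. A real vector space is not a finite union of proper subspaces, so there is $d\in\mathcal B^\perp$ such that

$$d_i=0\iff y_i^{(k)}\text{ is bounded}.\tag{A.2}$$

In particular, $d_i=0$ on $I$. If $S$ is tame, every $a$ supported on $S$ with $X'a=0$ belongs to $\mathcal B$ and is thus orthogonal to $d$. Hence $d_S$ lies in the column space of $X_S$. In other words, every tame set is contained in some $A_d(\alpha)$. Note that $d$ does not depend on $W$.

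Now fix $W$ outside the following three events:

(a) $T_{p+s}>h$;

(b) $W(O)>n-h$;

(c) $W(A_d(\alpha))>h$ for some $\alpha\ne0$ with $|A_d(\alpha)|\ge p+s$.

Since (b) fails, $Q(0)\le R_0$. By E1, the set $S_k=\{i:|r_i(\hat\beta^*)|\le CR_0\}$, computed with responses $y^{(k)}$, has weight above $h$. Since (a) fails, $|S_k|>p+s$. For large $k$, no set other than a tame one can be fitted within $CR_0$, so $S_k\subset A_d(\alpha)$ for some $\alpha$. Since (c) fails, $\alpha=0$. By (A.2), the responses in $S_k$ are bounded uniformly in $k$, and hence so is $\hat\beta^*$.

By the reverse Fatou lemma, $\pi_m^y$ is at most the probability of the union of (a), (b) and (c). The first two events give the first two terms of (3.5). By Lemma 2, at most $(es)^{n/s}$ vectors $\alpha$ occur in (c). Each of them is nonzero and satisfies $x_i'\alpha=0$ on $A_d(\alpha)\cap I$, so $|A_d(\alpha)|\le m+p-1$. Given $\mathcal W$, the weights are in uniformly random order, and a union bound gives the last term. □

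LEMMA 3. *Assume* A2. *Let $S$ be nonrandom sets with $|S|/n\to\lambda$, and let $k\le|S|$ with $k/n\to\kappa>0$. Then, in probability,*

$$\frac{W(S)}n\to\lambda,\qquad\frac1n\sum_{i\in S}(W_i-c)_+\to\lambda g(c),\qquad\frac1n\max_{S'\subset S,\ |S'|=k}W(S')\to\min_{c\ge0}\{c\kappa+\lambda g(c)\}.$$

PROOF. Given $\mathcal W$, the weights in $S$ are a sample without replacement. Chebyshev's inequality and A2 give $n^{-1}\sum_{i\in S}\min(W_i,c)\to\lambda(1-g(c))$. Letting $c\to\infty$ shows that $W(S)/n\ge\lambda-o_P(1)$. The same argument applies to the complement of $S$, and the total weight is $n$. This proves the first limit, and the second follows by subtraction.

The maximum in the third limit equals $\min_{c\ge0}\{kc+\sum_{i\in S}(W_i-c)_+\}$, and this minimum is attained in $[0,n/k]$. After division by $n$ these functions of $c$ are uniformly Lipschitz, so they converge uniformly on bounded intervals. □

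PROOF OF THEOREM 3. Let $\epsilon_0$ be the supremum in (5.1), and take $m=\lfloor\epsilon n\rfloor$ with $0<\epsilon<1-\kappa$. By Lemma 3, $V_m/n\to\epsilon$, $(U_p-U_{p-1})/n\to0$ and

$$\frac{V_m+U_{p-1}-h}{n}\to\min_{c\ge0}\big\{\epsilon(1-g(c))-(\theta-c\kappa-g(c))\big\}.$$

The minimum is attained, the term with $c=0$ equals $1-\theta>0$, and $g(c)<1$ for $c>0$. The limit is therefore positive if $\epsilon>\epsilon_0$ and negative if $\epsilon<\epsilon_0$. By Theorem 1, $\pi_m\to1$ if $\epsilon>\min(1-\theta,\epsilon_0)$ and $\pi_m\to0$ if $\epsilon<\min(1-\theta,\epsilon_0)$. Since $1-\theta<1-\kappa$, this proves (5.1). □

PROOF OF THEOREM 4. In part 2, $P[T_p>h]\to1$ by Lemma 3. The right side of (3.4) then tends to $\{1-(1-\kappa)^m\}/2>t$, as required.

*Lower bound in part* 1. Take $m=\lfloor\epsilon n\rfloor$ with $0<\epsilon<\min(1-\theta,\theta-\kappa)$, and $s=\lceil\sqrt n\,\rceil$. The first two terms of (3.5) tend to zero by Lemma 3. Let $3\eta=\theta-\kappa-\epsilon$ and choose $c$ with $g(c)<\eta$. The event $\sum_i(W_i-c)_+\le\eta n$ is determined by $\mathcal W$, and its probability tends to one. On this event, for large $n$, $V_{m+p-1}>h$ implies

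$$\sum_{i=1}^{m+p-1}\min(W_i,c)>m+p-1+\eta n.$$

The conditional mean of this sum is at most $m+p-1$. A sum of at most $n$ values drawn without replacement from a population in $[0,c]$ exceeds its mean by $\eta n$ with probability at most $\exp(-2\eta^2n/c^2)$ [Hoeffding (1963), Section 6]. Since $(es)^{n/s}=\exp\{O(\sqrt n\log n)\}$, the last term of (3.5) also tends to zero. Thus $\pi_m^y\to0$.

*Upper bound in part* 1. Take $m=\lfloor\epsilon n\rfloor$ with $\theta-\kappa<\epsilon<1-\kappa$. Fix $S_0\subset I$ with $p-1$ elements, and let $\beta_{S_0}$ and $\nu=\nu_{S_0}$ be as in (A.1). For $i\in O$, replace $y_i$ by $x_i'(\beta_{S_0}+\lambda\nu)$. The new response vector has the form $y^0+\lambda d$, with $d_i=x_i'\nu\ne0$ on $O$ and $d_i=0$ on $I$. Hence $A_d(0)=I$ and $A_d(\nu)=O\cup S_0$.

With probability tending to one, $W(O\cup S_0)>h>T_{p+1}$. On this event E2 applies, so $\hat\beta^*=X_S^{-1}y_S^0+\lambda\alpha$ for some $p$-set $S$, where $\alpha=X_S^{-1}d_S$. This fit has at least $p+2$ zero residuals. For large $\lambda$, uniformly over the finitely many $S$, their indices lie in $A_d(\alpha)$.

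We cannot have $\alpha=0$, because the observations in $I$ are in general position. If $\alpha$ is a multiple of $\nu$ other than 0 and $\nu$, then $A_d(\alpha)=S_0$, which is too small. If $\alpha$ is not a multiple of $\nu$, then (3.3) applied to $0,\nu,\alpha$ gives

$$|A_d(\alpha)|\le n+2p-(n-m)-(m+p-1)=p+1,$$

which is again too small. Hence $\alpha=\nu$ and $\hat\beta_j^*=\lambda+O(1)$ as $\lambda\to\infty$. Thus $\pi^y_m\to1$. □

PROOF OF THEOREM 5. Put $v_i=(z_i',\epsilon_i)'$. For a $p$-set $S$, let $u_S$ be a unit normal, with random sign, to the affine hull of $\{v_i:i\in S\}$. For the elemental fit to $S$, the standardized slope error $R_S$ is minus the ratio of coordinates $j-1$ and $p$ of $u_S$. Since $u_S$ is uniform on the sphere, $R_S$ is standard Cauchy.

We have $P[T_p>h]\to1$. As in the proof of (3.4), the bootstrap distribution function is therefore uniformly within $o(1)$ of the proportion $H_n(v)$ of $p$-sets with $R_S\le v$. The mean of $H_n$ is the Cauchy distribution function, which is continuous. So it suffices to show that $\operatorname{Var}H_n(v)\to0$ for each $v$.

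Two independent uniform $p$-sets satisfy $q=|S\setminus S'|\to\infty$ in probability. It is thus enough to prove that $R_S$ and $R_{S'}$ are asymptotically independent for nonrandom sets with $q\to\infty$. We may assume that $S\cap S'\neq\emptyset$, since otherwise they are independent.

Let $\mathcal H$ be the orthogonal complement of the differences of the $v_i$, $i\in S\cap S'$. It has dimension $q+1$ and contains $u_S$ and $u_{S'}$. Let $a$ be the common projection of these $v_i$ on $\mathcal H$. Orthogonal maps that act only on $\mathcal H\cap a^\perp$ fix the shared points. Given $\{v_i:i\in S\}$, they leave the law of $u_{S'}$ unchanged. The components in $\mathcal H\cap a^\perp$ therefore contribute $O_P(q^{-1/2})$ to $u_S'u_{S'}$.

Next, the mean $\bar v$ of the points in $S$ is independent of their deviations from it, and these deviations determine $\mathcal H$ and $\pm u_S$. Given the deviations, $u_S'a=u_S'\bar v$ is $N(0,1/p)$, and $p\|a\|^2$ is noncentral chi-squared with $q+1$ degrees of freedom. Hence $u_S'a/\|a\|=O_P(q^{-1/2})$. We conclude that $\zeta=u_S'u_{S'}\to0$ in probability.

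By rotation invariance, $(u_S,u_{S'})$ has the law of $(o_1,\ \zeta o_1+\sqrt{1-\zeta^2}\,o_2)$, where $(o_1,o_2)$ is a uniform orthonormal pair independent of $\zeta$. The four relevant coordinates of $\sqrt p\,o_1$ and $\sqrt p\,o_2$ converge to independent standard normal variables. This gives the asymptotic independence. □

PROOF OF THEOREM 6. We use a polynomial minorant, as is classical for moment problems [Karlin and Studden (1966)]. Let $F\in\mathcal F_\gamma$, so that $E\xi=1$, $E\xi^2=2$ and $E\xi^3\le4+\gamma$. For $u\ge2$ put

$$\phi(w)=w(2u-w)/u^2,\qquad \kappa(u)=E\phi(\xi)=2(u-1)/u^2.$$

We have $\phi\le1$ everywhere and $\phi\ge0$ on $[0,2u]$. Thus $(w-c)_+\ge(w-c)\phi(w)$ for $w\ge0$ and $0\le c\le2u$. Taking expectations gives $c\kappa(u)+g(c)\ge E[\xi\phi(\xi)]$. This also holds for $c>2u$, because then $c\kappa(u)>1\ge E[\xi\phi(\xi)]$. Since $E[\xi\phi(\xi)]\ge(4u-4-\gamma)/u^2$, the concave function $f(\kappa)=G(\kappa)-(1+\kappa)/2$ satisfies

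$$f(\kappa(u))\ge\frac{3-2\gamma-(u-3)^2}{2u^2}.\tag{A.3}$$

Let $\gamma<3/2$. Taking $u=3+\tau$ and $u=3$ gives $f(\kappa_\gamma)\ge0$ and $f(4/9)>0$, where $\kappa_\gamma<4/9$. As $f(1)=0$, concavity shows that $f>0$ on $(\kappa_\gamma,1)$, and $\kappa_c(F)\le\kappa_\gamma$.

To attain the bound, let $u=3+\tau$ and

$$a=2-\frac{\gamma}{1+\tau}=\frac{1+4\tau+\tau^2}{2(1+\tau)},$$

so that $1/2<a\le2$. Give $a$, $u$ and $0$ the masses

$$\frac{u-2}{a(u-a)},\qquad\frac{2-a}{u(u-a)},\qquad\frac{1+(a-1)(u-1)}{au}=\frac{\tau(5+4\tau+\tau^2)}{2(1+\tau)au}.$$

These are nonnegative and sum to 1. The first three moments are $1$, $2$ and $4+(2-a)(u-2)=4+\gamma$. On the support of this law, $(w-a)_+=(w-a)\phi(w)$. Hence

$$a\kappa_\gamma+g(a)=E[\xi\phi(\xi)]=(1+\kappa_\gamma)/2.$$

Since $a>1/2$, we get $G(\kappa)\le a\kappa+g(a)<(1+\kappa)/2$ for all $\kappa<\kappa_\gamma$. This proves part 1.

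The law in part 2 has mean 1, variance 1 and third central moment $1/\delta-\delta$. It also has $g(1-\delta)=\delta$. Therefore $G(\kappa)\le(1-\delta)\kappa+\delta<(1+\kappa)/2$ for all $\kappa<1$, so $\kappa_c=1$. Taking $c=1-\delta$ in (5.1) gives the stated lower bound. □
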